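\documentclass[12pt]{amsart}
\usepackage[vmargin=2.6cm,hmargin=2.2cm]{geometry}
\usepackage{amssymb,enumerate}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eof}{\hfill{$\Box$}\medskip}

\title[Null controllability with controlled jump size]{A logarithmic integral test for null controllability under regime switching with controlled jump size}
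\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine when a linear jump diffusion whose control depends on the jump size can be steered exactly to zero from every initial state and regime. There are finitely many regimes, and the coefficients are deterministic and independent of time in each. Either the state is scalar and the controls lie in arbitrary closed cones, or the state has any finite dimension and the controls lie in linear subspaces. Let $S(\lambda)$ be the least quadratic cost of stabilization at mean-square rate $\lambda$. We prove that the system is null controllable at some time, equivalently at every time, if and only if $\int_1^\infty\lambda^{-2}\log(e+S(\lambda))\dd\lambda<\infty$, and we bound the minimal energy from both sides. For a scalar state and uniformly positive control weights, the same test decides whether the coupled Riccati equations have a solution with infinite terminal value. For a scalar state and symmetric cones it reduces to an explicit Osgood condition. Scalar examples show that approximate null controllability does not imply null controllability, that the minimal energy can grow exponentially in $1/T$, and that switching between two null controllable regimes can leave no nonzero state null controllable.
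\end{abstract}

\maketitle

\subsection*{Keywords:} null controllability; controlled jump size; regime switching; cone constraint; rapid stabilization; Riccati equations with singular terminal value.
\subsection*{Mathematics Subject Classification (2020):} 93B05. 93E20. 60J28. 60J76.

\section{Introduction}

Much of the controllability theory of linear stochastic differential equations grew out of the work of Peng \cite{Pe}. Approximate controllability was described through invariant subspaces by Buckdahn, Quincampoix and Tessitore \cite{BQT} for Brownian noise, and by Goreac \cite{Go12} and Goreac and Martinez \cite{GM} for systems with jumps. Goreac \cite{Go17} found a two-dimensional switched system which, from one of its regimes, is approximately but not exactly null controllable. L\"u and Wang \cite{LW} recently settled the case of constant coefficients, Brownian noise and finitely many inputs. There, approximate and exact null controllability coincide, both are decided by a rank condition, and the minimal energy grows at most polynomially as the horizon shrinks. Both properties require an input that moves the state without creating noise.

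Null controllability is also the feasibility question for linear-quadratic (LQ) problems with the constraint $X_T=0$. Such problems lead to backward equations with infinite terminal value. We refer to Ankirchner, Jeanblanc and Kruse \cite{AJK}, to Kruse and Popier \cite{KP} and, for regime switching, to Fu, Shi and Xu \cite{FSX}. In these liquidation models one control acts on the drift alone, so the state can always be brought to zero. Graewe and Popier \cite{GP} treated one-dimensional backward equations with more general generators, under the Osgood condition that allows an ordinary differential equation to come down from infinity.

Shi and Xu \cite{SX} extended the cone-constrained LQ problem of Hu and Zhou \cite{HZ} to a model with regime switching and a control $u_2(z)$ that depends on the jump size $z$. The state may jump across zero, which couples the Riccati equations of the two half-lines; compare Czichowsky and Schweizer \cite{CS}. In this paper we ask when the system of \cite{SX} can be steered to zero. The control now takes values in the space $L^2(\nu)$, so the map from control to noise can be injective without being bounded below. Every action then creates noise, but a given drift can be obtained with less and less noise at a higher and higher price. The answer depends on the rate of this exchange.

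Our first contribution is a necessary and sufficient condition (Theorem \ref{main}). We assume that the coefficients are deterministic and independent of time in each of finitely many regimes. We allow a scalar state with arbitrary closed cones, or a vector state with linear constraints. Then the system is null controllable from all states and regimes if and only if the cost $S(\lambda)$ of stabilization at rate $\lambda$ has a convergent logarithmic integral. In particular, there is no positive minimal control time. A Legendre-type transform of the tail of this integral bounds the logarithm of the minimal energy from both sides.

Sufficiency follows from the time iteration of Lebeau and Robbiano \cite{LR} and Coron and Nguyen \cite{CN}, which is also used in \cite{LW}. The new part is necessity. The closest result known to us is due to Xiang, Xiao and Zhang \cite[Theorem 1.5]{XXZ}. For a class of parabolic equations and each $p>0$, they show that a control cost $e^{O(T^{-p})}$ is equivalent to a stabilization cost $e^{O(\lambda^{p/(1+p)})}$. We assume no growth rate for the control cost, and in this generality necessity fails for countably many regimes (Remark \ref{countable}). The proof must therefore use finite dimensionality. It does so through a basis of nearly maximal determinant, as in Auerbach's lemma, in which each vector carries its own control horizon.

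Our second contribution concerns a scalar state. With uniformly positive control weights, the same test decides whether the Riccati system of \cite{SX} has a solution with infinite terminal value. That solution is unique and yields an optimal feedback (Theorem \ref{riccati}). For symmetric cones the test becomes one explicit integral for each regime (Theorem \ref{osgood}). This gives scalar systems that are null controllable without any noiseless input, with super-polynomial cost, and others that are only approximately null controllable. For one-sided cones the regimes cannot be tested separately. In Theorem \ref{switch}, two regimes are each null controllable because $\int^\infty\dd p/(p\varphi(p))<\infty$ for an explicit function $\varphi$. Once they are coupled at any positive rate, the system is null controllable if and only if $\int^\infty\dd p/(p\varphi(\varphi(p)))<\infty$.

Section \ref{sec:form} sets up the problem, and Section \ref{sec:test} proves the test. Section \ref{sec:LQ} solves the LQ problem with terminal constraint. Section \ref{sec:explicit} contains the explicit criteria and the examples.

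\section{Problem formulation}\label{sec:form}

We work on the canonical space of three independent sources of randomness, with their augmented natural filtration $(\mathcal F_t)$.
\begin{itemize}
\item A standard Brownian motion $W=(W_1,\ldots,W_{n_1})$.
\item Independent Poisson random measures $N_1,\ldots,N_{n_2}$ on $\R_+\times\cZ$ with intensity $\nu(\dd z)\dd t$. Here $\cZ$ is a Borel subset of a Euclidean space and $\nu(\cZ)<\infty$. The compensated measures are $\tilde N_k$.
\item A Markov chain $\alpha$ on $\cM=\{1,\ldots,\ell\}$ with generator $(q_{ij})$.
\end{itemize}

\subsection*{Notation}
The shift $\theta_r$ replaces $W$ and $N$ by their increments after time $r$, and $\alpha$ by $\alpha_{r+\cdot}$. We write $\|Y\|_2=(\E|Y|^2)^{1/2}$ and $x^\pm=\max\{\pm x,0\}$. The letter $c$ stands for a positive constant that may change between occurrences, and $f\asymp g$ means $c^{-1}g\le f\le cg$.

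Let $\Pi_1\subset\R^{m_1}$ and $\Pi_2\subset\R^{m_2}$ be closed cones containing $0$, possibly nonconvex. For $v=(v_1,v_2)\in\R^{m_1}\times L^2(\nu;\R^{m_2})$, put $\|v\|^2=|v_1|^2+\int_\cZ|v_2|^2\dd\nu$. Let $\Pi$ be the cone of those $v$ with $v_1\in\Pi_1$ and $v_2(z)\in\Pi_2$ for $\nu$-a.e.\ $z$.

\medskip
The state takes values in $\R^d$ and satisfies
\begin{equation}\label{state}
\begin{cases}
\mathrm{d}X_t=\Big[AX_{t-}+B_1u_{1,t}+\int_\cZ B_2(z)u_{2,t}(z)\nu(\dd z)\Big]\dd t
+\sum_{k=1}^{n_1}\big[C_kX_{t-}+D_ku_{1,t}\big]\dd W_{k,t}\\[3pt]
\qquad\qquad+\sum_{k=1}^{n_2}\int_\cZ\big[E_k(z)X_{t-}+F_k(z)u_{2,t}(z)\big]\tilde N_k(\dd t,\dd z),\\[3pt]
X_0=x,\quad\alpha_0=i,
\end{cases}
\end{equation}
where every coefficient is evaluated in the regime $\alpha_{t-}$. The admissible set $\cU$ consists of the predictable $\Pi$-valued processes $u$ with $\E\int_0^T\|u_t\|^2\dd t<\infty$ for all $T$.

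\begin{definition}
System \eqref{state} is null controllable at time $T$ if, for every $(x,i)$, some $u\in\cU$ gives $X_T=0$ a.s. It is approximately null controllable at time $T$ if $\inf_{u\in\cU}\E|X_T|^2=0$ for every $(x,i)$.
\end{definition}

The minimal energy and the cost of stabilization at rate $\lambda>0$ are
\begin{align*}
K(T,x,i)&:=\inf\Big\{\E\int_0^T\|u_t\|^2\dd t\;\Big|\;u\in\cU,\ X_T=0\Big\},\qquad K(T):=\sup_{|x|=1,\,i\in\cM}K(T,x,i),\\
S(\lambda)&:=\sup_{|x|=1,\,i\in\cM}\ \inf_{u\in\cU}\ \E\int_0^\infty e^{\lambda t}\big(|X_t|^2+\|u_t\|^2\big)\dd t.
\end{align*}
Both may be infinite. The function $S$ is nondecreasing. We always extend a null control by zero, so $K$ is nonincreasing.

The next two assumptions are in force throughout.

\begin{assumption}\label{A1}
For each $i\in\cM$, the matrices $A^i,B_1^i,C_k^i,D_k^i$ are constant, and $B_2^i,E_k^i,F_k^i$ are bounded Borel matrix-valued functions of $z$ alone.
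\end{assumption}

\begin{assumption}\label{A2}
One of the following holds.
\begin{enumerate}
\item[Case I.] $d=1$.
\item[Case II.] $\Pi_1$ and $\Pi_2$ are linear subspaces.
\end{enumerate}
\end{assumption}

\begin{remark}
Case I is the time-homogeneous version of the model in \cite{SX}. We do not treat the random coefficients allowed there, nor vector states with general cones.
\end{remark}

In Case I we also consider the LQ problem
\begin{equation}\label{LQ}
\begin{cases}
\text{Minimize}& J(u;x,i):=\E\int_0^Th^{\alpha_t}(X_t,u_t)\dd t\\
\text{subject to}& u\in\cU,\quad X_T=0,
\end{cases}
\end{equation}
where $h^i(x,v):=Q^ix^2+v_1^\top R_1^iv_1+\int_\cZ v_2(z)^\top R_2^i(z)v_2(z)\nu(\dd z)$.

\begin{assumption}[For problem \eqref{LQ} only]\label{A3}
The weights are deterministic, bounded, Borel in $z$ and independent of time. Moreover $Q^i\ge0$, and $R_1^i$, $R_2^i(z)$ are symmetric with all eigenvalues at least some $\delta>0$.
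\end{assumption}

We close this section with three elementary facts. First, by It\^o's formula, $\E|X_t|^2$ is locally absolutely continuous and
\begin{equation}\label{energy}
\Big|\frac{\mathrm d}{\mathrm dt}\E|X_t|^2\Big|\le c_0\,\E\big(|X_t|^2+\|u_t\|^2\big),
\end{equation}
where $c_0\ge1$ depends only on the coefficients and $\nu$.

Second, suppose that $X_t=0$ and $r<t$. For almost every fixed history up to time $r$, the process $u_{r+\cdot}$ is an admissible null control for $(X_r,\alpha_r)$ with respect to the shifted noise. Hence
\begin{equation}\label{cond}
K(t-r,X_r,\alpha_r)\le\E\Big[\int_r^t\|u_{t'}\|^2\dd t'\;\Big|\;\mathcal F_r\Big]\quad\text{a.s.}
\end{equation}

The third fact is a superposition rule. In Case I, let $\cS=\cM\times\{+1,-1\}$, and attach to $s=(i,\varepsilon)$ the regime $i(s)=i$ and the half-line $\Sigma_s=\varepsilon\R_+$. In Case II, let $\cS=\cM$, $i(s)=s$ and $\Sigma_s=\R^d$. A \emph{frame} is a choice, for each $s\in\cS$, of a basis $x_{s,1},\ldots,x_{s,d}$ of $\R^d$ contained in $\Sigma_s$. We index its vectors by $a=(s,k)$. Their number is
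\[
n:=d\,|\cS|.
\]
If $i=i(s)$ and $x\in\Sigma_s$, let $\xi_a(x,i)$ be the $k$-th coordinate of $x$ in the basis attached to $s$. Otherwise let $\xi_a(x,i)=0$. Then $x=\sum_a\xi_a(x,i)x_a$.

Suppose that for each $a=(s,k)$ we have an admissible pair $(X^a,u^a)$ starting from $(x_a,i(s))$. To \emph{restart} a trajectory at a deterministic time $r$ is to continue it with the control $u_{r+t}=\sum_a\xi_a(X_r,\alpha_r)\,u^a_t\circ\theta_r$, $t>0$. This control is $\Pi$-valued. Indeed, in Case I at most one coefficient is nonzero and it is positive, while in Case II the cone $\Pi$ is a linear space. For the same reasons,
\begin{equation}\label{restart}
\begin{split}
X_{r+t}&=\sum_a\xi_a(X_r,\alpha_r)\,X^a_t\circ\theta_r,\\
\xi_{a'}(X_{r+t},\alpha_{r+t})&=\sum_a\xi_a(X_r,\alpha_r)\,\xi_{a'}(X^a_t,\alpha_t)\circ\theta_r.
\end{split}
\end{equation}
By the Markov property, the $L^2$ norm of each term is the product of the norms of its two factors, the second norm being computed from the initial regime $i(s)$.

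\section{The logarithmic integral test}\label{sec:test}

Define
\[
\sigma(\lambda):=\log(e+S(\lambda)),\qquad I(\lambda):=\int_\lambda^\infty\frac{\sigma(\mu)}{\mu^2}\dd\mu,\qquad
\Psi(T):=\sup_{\lambda>0}\lambda\big(I(\lambda)-T\big).
\]

\begin{theorem}\label{main}
Under Assumptions \ref{A1} and \ref{A2}, the following are equivalent.
\begin{enumerate}[(1)]
\item System \eqref{state} is null controllable at some time $T>0$.
\item System \eqref{state} is null controllable at every time $T>0$.
\item The stabilization cost satisfies
\begin{equation}\label{test}
\int_1^\infty\frac{\log(e+S(\lambda))}{\lambda^2}\dd\lambda<\infty.
\end{equation}
\end{enumerate}
When they hold, there is a constant $c\ge1$ such that
\begin{equation}\label{twosided}
c^{-1}\Psi(cT)\le\log(e+K(T))\le c\,\Psi(T/c),\qquad 0<T\le1.
\end{equation}
\end{theorem}

We deduce the theorem from two lemmas. The first is a time iteration in the manner of \cite{LR,CN}.

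\begin{lemma}\label{suff}
There is a constant $c_1$ such that $K(T)\le c_1(e+S(\lambda))$ whenever $c_1I(\lambda)\le T<\infty$.
\end{lemma}

\pf
Since $I(\lambda)<\infty$, the function $S$ is finite everywhere. We use the standard frame, which consists of $\pm1$ in Case I and of the coordinate vectors in Case II. It satisfies $\sum_a\xi_a(x,i)^2=|x|^2$. Given $\mu\ge\lambda$, choose pairs $(X^a,u^a)$ with
\[
\E\int_0^\infty e^{\mu t}\big(|X^a_t|^2+\|u^a_t\|^2\big)\dd t\le e+S(\mu).
\]
Then $\liminf_{t\to\infty}\E|X_t^a|^2=0$. Integrating \eqref{energy} over $[t,\infty)$ gives $\E|X^a_t|^2\le c_0e^{-\mu t}(e+S(\mu))$. Put $M(\mu)=nc_0(e+S(\mu))$. A restart with these pairs at time $r$ yields
\begin{equation}\label{onestep}
\E\int_r^\infty\|u_t\|^2\dd t\le M(\mu)\,\E|X_r|^2,\qquad \E|X_{r+t}|^2\le M(\mu)e^{-\mu t}\,\E|X_r|^2.
\end{equation}

Let $\lambda_j=2^j\lambda$, $r_0=0$ and $r_{j+1}=r_j+\lambda_j^{-1}\log(2M(\lambda_{j+1}))$. As $M$ is nondecreasing and $\sigma\ge1$,
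\[
r_\infty:=\lim_jr_j\le4\int_{2\lambda}^\infty\frac{\log(2M(\mu))}{\mu^2}\dd\mu\le4\big(1+\log(2nc_0)\big)I(\lambda).
\]
Restart at each $r_j$ with $\mu=\lambda_j$, and put $u=0$ after $r_\infty$. By \eqref{onestep}, the numbers $y_j=M(\lambda_j)\E|X_{r_j}|^2$ satisfy $y_{j+1}\le y_j/2$, and the energy spent on $(r_j,r_{j+1}]$ is at most $y_j$. So $u$ is admissible, with total energy at most $2M(\lambda)|x|^2$. Finally $\E|X_{r_\infty}|^2=\lim_j\E|X_{r_j}|^2=0$.
\eof

For the converse, the obvious bound $S(\lambda)\le ce^{\lambda T}K(T)$, $T\le1$, gives only $\sigma(\lambda)=o(\lambda)$ when nothing is known about the growth of $K$. The next lemma improves this to \eqref{test}.

\begin{lemma}\label{nec}
For each $T_0>0$ there is a constant $c_2$ such that, if $T\le T_0$ and $K(T)<\infty$, then
\[
\lambda I(\lambda)\le4n^2\lambda T+c_2\log(e+K(T))\qquad\text{for all }\lambda>0.
\]
\end{lemma}

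\pf
Constants in this proof depend only on $n$, $c_0$ and $T_0$. For $s\in\cS$ and $t\in(0,T]$, let $\cE_s(t)$ be the set of $x\in\Sigma_s$ that can be steered to zero at time $t$, from the regime $i(s)$, with energy at most one. By \eqref{energy} and Gronwall's inequality backward from $t$, any such trajectory satisfies
\begin{equation}\label{b}
\sup_{r\ge0}\|X_r\|_2\le b:=(c_0e^{c_0T_0})^{1/2}.
\end{equation}
In particular $|x|\le b$ on $\cE_s(t)$. If $x\in\Sigma_s$ and $K(t,x,i(s))<\kappa$, then $x/\sqrt\kappa\in\cE_s(t)$.

\medskip
\underline{Step 1: an extremal frame.}
For $\lambda>0$ define
\[
G_s(\lambda):=\inf\Big\{\lambda(t_1+\cdots+t_d)+\log\Delta^{-2}\Big\},\qquad\Delta:=b^{-d}|\det(x_1,\ldots,x_d)|.
\]
The infimum is over $t_1,\ldots,t_d\in(0,T]$ and bases with $x_k\in\cE_s(t_k)$. Hadamard's inequality gives $\Delta\le1$. Hence $G_s$ is nonnegative and nondecreasing, and $G_s(2\lambda)\le2G_s(\lambda)$. Put
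\[
G:=\sum_sG_s,\qquad g(\lambda):=2G(\lambda)-G(2\lambda)\ge0.
\]
The standard frame divided by $\sqrt{e+K(T)}$, with all $t_k=T$, shows that
\begin{equation}\label{Gbound}
G(\lambda)\le n\big(\lambda T+\log(b^2(e+K(T)))\big).
\end{equation}

Fix $\lambda$. For each $s$, choose times and a basis that come within $\log2$ of the infimum. This produces a frame $(x_a)$ with horizons $t_a$. It also produces pairs $(X^a,u^a)$ of energy at most one that vanish after time $t_a$. If $\Delta_s$ is the chosen value of $\Delta$, then
\[
\lambda\sum_kt_{s,k}+\log\Delta_s^{-2}\le G_s(\lambda)+\log2,\qquad
2\lambda\sum_kt_{s,k}+\log\Delta_s^{-2}\ge G_s(2\lambda).
\]
Subtracting the second inequality from twice the first eliminates the horizons. Since every term $2G_s(\lambda)-G_s(2\lambda)$ of $g(\lambda)$ is nonnegative, we get
\[
\Delta_s^{-1}\le L:=2e^{g(\lambda)/2}.
\]

We claim that the coordinates in this frame satisfy, for all $(x,i)$ and $t\in(0,T]$,
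\begin{equation}\label{coord}
|\xi_a(x,i)|\le L|x|/b,\qquad \xi_a(x,i)^2\le2e^{\lambda(t-t_a)}K(t,x,i).
\end{equation}
Let $a=(s,k)$. We may assume $\xi_a(x,i)\ne0$, so that $i=i(s)$ and $x\in\Sigma_s$. Replacing $x_a$ by $x$ multiplies the determinant by $\xi_a(x,i)$. Hadamard's inequality then gives the first bound. If $x\in\cE_s(t)$, replacing $(x_a,t_a)$ by $(x,t)$ gives another competitor for $G_s(\lambda)$. The objective changes by $\lambda(t-t_a)-\log\xi_a(x,i)^2$, and this change is at least $-\log2$. Thus $\xi_a(x,i)^2\le2e^{\lambda(t-t_a)}$ on $\cE_s(t)$. The second bound follows by scaling.

\medskip
\underline{Step 2: the transfer matrix.}
Define $\tau>0$ by $e^{\lambda\tau/4}=2\sqrt2\,n$, and set
\[
\rho:=\sqrt2e^{-\lambda\tau/2}=\frac{\sqrt2}{8n^2}<1,\qquad
\Gamma_{a'a}:=\|\xi_{a'}(X^a_\tau,\alpha_\tau)\|_2.
\]
Then
\begin{equation}\label{Gamma}
\Gamma_{a'a}\le L\qquad\text{and}\qquad\Gamma_{a'a}\le\rho\,e^{\lambda(t_a-t_{a'})/2}.
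\end{equation}
The first inequality follows from \eqref{b} and \eqref{coord}. The second is trivial if $\tau\ge t_a$, because then $X^a_\tau=0$. If $\tau<t_a$, apply \eqref{coord} with the index $a'$ and $t=t_a-\tau$, then use \eqref{cond} and take expectations.

Consider a path $a_0,a_1,\ldots,a_j$ in the index set. Erasing loops splits its edges into closed cycles and a path with $l\le n-1$ edges. On the cycles we use the second bound in \eqref{Gamma}, whose exponential factors cancel. On the remaining edges we use the first. Since $L\ge1>\rho$,
\begin{equation}\label{path}
\Gamma_{a_ja_{j-1}}\cdots\Gamma_{a_1a_0}\le L^l\rho^{j-l}\le(L/\rho)^{n-1}\rho^j.
\end{equation}

\medskip
\underline{Step 3: stabilization.}
Start from any $(x,i)$ with $|x|=1$, and restart with the pairs $(X^a,u^a)$ at each time $j\tau$, $j\ge0$. Let $y^j$ be the vector with entries $y^j_a=\|\xi_a(X_{j\tau},\alpha_{j\tau})\|_2$. By \eqref{restart} and Minkowski's inequality, $y^{j+1}\le\Gamma y^j$ componentwise. Also $y_a^0\le L$, by \eqref{coord} and $b\ge1$. There are $n^{j+1}$ paths with $j$ edges, and $n\rho=\frac12e^{-\lambda\tau/4}$. So \eqref{path} gives
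\[
\sum_ay^j_a\le cL^n2^{-j}e^{-j\lambda\tau/4}.
\]
Each pair satisfies $\E\int_0^\infty(|X^a_t|^2+\|u^a_t\|^2)\dd t\le b^2T_0+1$. A second use of Minkowski's inequality yields
\[
\E\int_{j\tau}^{(j+1)\tau}e^{\lambda t/2}\big(|X_t|^2+\|u_t\|^2\big)\dd t
\le e^{(j+1)\lambda\tau/2}(b^2T_0+1)\Big(\sum_ay^j_a\Big)^2\le cL^{2n}4^{-j}.
\]
Summing over $j$, we find $S(\lambda/2)\le cL^{2n}$. As $\lambda$ was arbitrary,
\begin{equation}\label{sigmag}
\sigma(\lambda)\le c+n\,g(2\lambda),\qquad\lambda>0.
\end{equation}

\medskip
\underline{Step 4: integration.}
The integral of $g(\mu)/\mu^2$ telescopes. For $0<\kappa<\kappa'$,
\[
\int_\kappa^{\kappa'}\frac{g(\mu)}{\mu^2}\dd\mu
=2\int_\kappa^{2\kappa}\frac{G(\mu)}{\mu^2}\dd\mu-2\int_{\kappa'}^{2\kappa'}\frac{G(\mu)}{\mu^2}\dd\mu
\le\frac{G(2\kappa)}{\kappa}.
\]
Take $\kappa=2\lambda$ and let $\kappa'\to\infty$. With \eqref{sigmag} we obtain
\[
I(\lambda)\le\frac c\lambda+2n\int_{2\lambda}^\infty\frac{g(\mu)}{\mu^2}\dd\mu\le\frac{c+nG(4\lambda)}{\lambda}.
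\]
The lemma now follows from \eqref{Gbound}.
\eof

\noindent\textbf{Proof of Theorem \ref{main}:}
By superposition in the standard frame, null controllability at time $T$ is the same as $K(T)<\infty$. So Lemma \ref{nec} shows that (1) implies (3). Under (3), the function $I$ decreases continuously from $\infty$ to $0$. Given $T>0$, choose $\lambda$ with $c_1I(\lambda)=T$. Lemma \ref{suff} then gives (2), and (2) trivially implies (1).

For this $\lambda$, Lemma \ref{suff} and the monotonicity of $\sigma$ also give
\[
\log(e+K(T))\le c\,\sigma(\lambda)\le c\lambda I(\lambda)=2c\lambda\Big(I(\lambda)-\frac{T}{2c_1}\Big)\le2c\,\Psi\Big(\frac{T}{2c_1}\Big).
\]
Lemma \ref{nec} with $T_0=1$ gives $\Psi(4n^2T)\le c_2\log(e+K(T))$ for $T\le1$. Since $\Psi$ is nonincreasing, \eqref{twosided} follows.
\eof

\section{Solution to the LQ problem \eqref{LQ}}\label{sec:LQ}

From now on $d=1$, and we use the notation of Case I. For $P=(P_s)_{s\in\cS}\in\R^{2\ell}$ let
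\[
V_P(x,i):=P_{i,+}(x^+)^2+P_{i,-}(x^-)^2.
\]
Primes denote derivatives in $x$, with the convention $V_P''(0,i)=0$. For $v\in\Pi$, write $\zeta_k=E^i_k(z)x+F^i_k(z)v_2(z)$ and
\begin{align*}
\cL^vV_P(x,i)&:=V_P'(x,i)\Big(A^ix+B_1^iv_1+\int_\cZ B_2^iv_2\dd\nu\Big)+\frac12V_P''(x,i)\sum_k(C_k^ix+D_k^iv_1)^2\\
&\quad+\sum_k\int_\cZ\big[V_P(x+\zeta_k,i)-V_P(x,i)-V_P'(x,i)\zeta_k\big]\dd\nu+\sum_jq_{ij}V_P(x,j).
\end{align*}
For $P\in\R_+^{2\ell}$ and $s=(i,\varepsilon)$, define
\begin{equation}\label{H}
H_s(P):=\inf_{v\in\Pi}\big\{h^i(\varepsilon,v)+\cL^vV_P(\varepsilon,i)\big\}.
\end{equation}
Then $\dot P=H(P)$ is the Riccati system of \cite{SX} for deterministic data, written in terms of the time to go. We write $H^0$ for $H$ in the special case $h^i(x,v)=\|v\|^2$.

The infimum in \eqref{H} can be taken separately over $v_1$ and over each $v_2(z)$. Since $V_P(\cdot,i)$ is convex, the diffusion and jump terms are nonnegative. Comparison with $v=0$ shows that minimizers exist and are bounded by $c(1+|P|)$, uniformly in $z$. We fix a selection $\hat v_s(P)$ of minimizers that is Borel in $(P,z)$. The bound on the minimizers makes $H$ locally Lipschitz. Moreover $H_s(P)\le c(1+|P|)$, and $H_s(P)\ge0$ when $P_s=0$. Hence, for $\lambda\ge0$, the equation $\dot P=H(P)+\lambda P$ has a unique global solution in $\R_+^{2\ell}$ for each initial value in $\R_+^{2\ell}$.

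To a path $P(\cdot)$ and a horizon $T$ we associate the feedback
\begin{equation}\label{feedback}
u^*_t=\hat v_{\alpha_{t-},+}(P(T-t))\,X_{t-}^++\hat v_{\alpha_{t-},-}(P(T-t))\,X_{t-}^-,\qquad t<T.
\end{equation}

\begin{theorem}\label{riccati}
Let $d=1$, and let Assumptions \ref{A1} and \ref{A3} hold. The system
\begin{equation}\label{singular}
\dot P(t)=H(P(t)),\qquad\lim_{t\downarrow0}P_s(t)=\infty\quad\text{for all }s\in\cS,
\end{equation}
has a nonnegative solution on some interval $(0,t_0]$ if and only if \eqref{test} holds. In that case the solution is unique and extends to $(0,\infty)$. For every $T>0$, the feedback \eqref{feedback} is then optimal for problem \eqref{LQ}, and the optimal value is
\[
P_{i,+}(T)(x^+)^2+P_{i,-}(T)(x^-)^2.
\]
\end{theorem}

We first repeat the verification argument of \cite[Lemma 4.1]{SX}, because we need it for differential inequalities and for unequal terminal weights.

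\begin{lemma}\label{verif}
Let $\lambda\ge0$ and $P\in C^1([0,T];\R_+^{2\ell})$, and put
\[
\tilde J(u):=\E\Big[\int_0^Te^{\lambda t}h^{\alpha_t}(X_t,u_t)\dd t+e^{\lambda T}V_{P(0)}(X_T,\alpha_T)\Big].
\]
\begin{enumerate}[(a)]
\item If $\dot P\le H(P)+\lambda P$, then $\tilde J(u)\ge V_{P(T)}(x,i)$ for every $u\in\cU$.
\item If $\dot P\ge H(P)+\lambda P$, then \eqref{feedback} is admissible and $\tilde J(u^*)\le V_{P(T)}(x,i)$.
\end{enumerate}
\end{lemma}

\pf
The derivative $V_P'$ is Lipschitz, so the Meyer--It\^o formula applies \cite[Chapter IV, Theorems 70 and 71]{Pr}. By the occupation time formula, the value assigned to $V_P''(0,i)$ does not matter. We have $\E\sup_{t\le T}X_t^2<\infty$ and $|\cL^vV_P|\le c(x^2+\|v\|^2)$. Localization therefore gives
\[
\tilde J(u)-V_{P(T)}(x,i)=\E\int_0^Te^{\lambda t}\Big[h^{\alpha_t}(X_t,u_t)+\big(\cL^{u_t}V_P-V_{\dot P-\lambda P}\big)(X_t,\alpha_t)\Big]\dd t,
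\]
where $P$ and $\dot P$ are evaluated at $T-t$. Next,
\[
h^i(x,v)+\cL^vV_P(x,i)\ge V_{H(P)}(x,i),
\]
with equality at $v=\hat v_{i,+}(P)x^++\hat v_{i,-}(P)x^-$. For $x\ne0$ this is \eqref{H} applied to $v/|x|$. For $x=0$ the left side is nonnegative and vanishes at $v=0$. Finally, the gains in \eqref{feedback} are bounded, so the closed-loop equation has Lipschitz coefficients and $u^*$ is admissible. Both claims follow.
\eof

\noindent\textbf{Proof of Theorem \ref{riccati}:}
Assume \eqref{test}. Let $P^{(k)}$ solve $\dot P=H(P)$ with all initial components equal to $k$. By Lemma \ref{verif}, $P^{(k)}_{i,\varepsilon}(t)$ is the value at $(\varepsilon,i)$ of the problem with horizon $t$ and terminal penalty $kX_t^2$. It is therefore nondecreasing in $k$ and bounded by the value of \eqref{LQ} with horizon $t$. That value is finite by Theorem \ref{main}, and it is nonincreasing in $t$. By dominated convergence in the integral equation, $P=\lim_kP^{(k)}$ solves $\dot P=H(P)$ on $(0,\infty)$. Also $\liminf_{t\downarrow0}P_s(t)\ge k$ for every $k$. So $P$ solves \eqref{singular}.

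Conversely, let $P$ be any nonnegative solution of \eqref{singular}, extended to $(0,\infty)$. For $0<\eta<T$, apply Lemma \ref{verif}(b) to $P(\eta+\cdot)$ on $[0,T-\eta]$. The feedback \eqref{feedback} satisfies
\[
\E\int_0^{T-\eta}h^{\alpha_t}(X_t,u^*_t)\dd t+\min_sP_s(\eta)\,\E X_{T-\eta}^2\le V_{P(T)}(x,i).
\]
Let $\eta\downarrow0$ and recall that $h^i(x,v)\ge\delta\|v\|^2$. We find that $u^*$ is admissible, that $X_T=0$, and that $J(u^*;x,i)\le V_{P(T)}(x,i)$. In particular \eqref{test} holds, by Theorem \ref{main}.

Now let $u$ be any admissible control with $X_T=0$. Lemma \ref{verif}(a), applied to $P(\eta+\cdot)$ on $[0,T]$, gives $J(u;x,i)\ge V_{P(T+\eta)}(x,i)$. Letting $\eta\downarrow0$, we see that $u^*$ is optimal and that $V_{P(T)}$ is the value function. This determines $P(T)$ for every $T$, which proves uniqueness.
\eof

The next lemma reads $S$, and hence \eqref{test}, directly from the generator of the Riccati system.

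\begin{lemma}\label{ARE}
Let $d=1$. With the convention $\min\emptyset=\infty$,
\[
S(\lambda)=\min\Big\{\max_sP_s\;\Big|\;P\in\R_+^{2\ell},\ 1+H^0_s(P)+\lambda P_s\le0\text{ for all }s\Big\}.
\]
If $\Pi=-\Pi$ and $S(\lambda)<\infty$, some minimizer satisfies $P_{i,+}=P_{i,-}$ for all $i$.
\end{lemma}

\pf
Take $h^i(x,v)=x^2+\|v\|^2$, so that $H_s=1+H_s^0$. If $P$ is feasible, apply Lemma \ref{verif}(b) to the constant path and let $T\to\infty$. This gives $S(\lambda)\le\max_sP_s$.

Suppose $S(\lambda)<\infty$, and solve $\dot P=H(P)+\lambda P$ with $P(0)=0$. By Lemma \ref{verif}, $P_s(t)$ is the least weighted cost on $[0,t]$. It is nondecreasing in $t$ and at most $S(\lambda)$. Hence $P(t)$ converges to an equilibrium, which is feasible and attains the minimum. When $\Pi=-\Pi$, the symmetry $(X,u)\mapsto(-X,-u)$ gives $P_{i,+}(t)=P_{i,-}(t)$.
\eof

\section{Explicit criteria and examples}\label{sec:explicit}

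We keep $d=1$. The drift and the variance created by a control value $v$ are
\[
\mathsf B^iv:=B_1^iv_1+\int_\cZ B_2^iv_2\dd\nu,\qquad
\|\mathsf D^iv\|^2:=\sum_k(D^i_kv_1)^2+\sum_k\int_\cZ(F^i_kv_2)^2\dd\nu.
\]
For $s=(i,\varepsilon)$ and $p>0$, put
\[
\varphi_s(p):=\sup_{v\in\Pi}\Big\{-2\varepsilon\,\mathsf B^iv-\|\mathsf D^iv\|^2-\frac{\|v\|^2}p\Big\}.
\]
This function is finite, nonnegative and nondecreasing. It does not involve $A$, $C$, $E$ or the switching rates.

\begin{theorem}\label{osgood}
Let $d=1$ and let Assumption \ref{A1} hold. Fix $T>0$.
\begin{enumerate}[(1)]
\item If $\displaystyle\int_1^\infty\frac{\mathrm dp}{p(1+\varphi_s(p))}<\infty$ for every $s$, then \eqref{state} is null controllable at time $T$.
\item If every $\varphi_s$ is unbounded, then \eqref{state} is approximately null controllable at time $T$.
\end{enumerate}
If $\Pi_1=-\Pi_1$ and $\Pi_2=-\Pi_2$, the converses of (1) and (2) also hold.
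\end{theorem}

\pf
For a nondecreasing function $f\ge0$, let $f^{\leftarrow}(\mu)=\inf\{p\ge1:f(p)\ge\mu\}$. Then $\log f^{\leftarrow}(\mu)=\int_1^\infty\mathbf 1_{\{f(p)<\mu\}}\dd p/p$, and Tonelli's theorem gives
\begin{equation}\label{tonelli}
\int_1^\infty\frac{\log f^{\leftarrow}(\mu)}{\mu^2}\dd\mu=\int_1^\infty\frac{\mathrm dp}{p\max\{1,f(p)\}}.
\end{equation}
Take $f=\min_s\varphi_s$. The hypothesis of (1) says exactly that \eqref{tonelli} is finite.

Suppose $P_{j,+}=P_{j,-}=p_j\ge0$ for all $j$, and $p_i>0$. Then $V_P(x,i)=p_ix^2$. Apply $\frac12y^2-x^2\le(x+y)^2\le2x^2+2y^2$ to the noise terms in \eqref{H}. Since $\Pi$ is a cone, multiplying the quadratic terms in the definition of $\varphi_s$ by $\kappa>0$ divides $\varphi_s$ by $\kappa$. So there is a constant $c_3$ such that, for $s=(i,\varepsilon)$,
\begin{equation}\label{sandwich}
-p_i\big(c_3+2\varphi_s(p_i)\big)\le H^0_s(P)-\sum_jq_{ij}p_j\le p_i\big(c_3-\tfrac12\varphi_s(p_i)\big).
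\end{equation}

\underline{Sufficiency.}
Let $p\ge1$ satisfy $f(p)\ge2(\lambda+c_3+1)$. By \eqref{sandwich}, the vector with all components equal to $p$ is feasible in Lemma \ref{ARE}. Thus
\begin{equation}\label{Sup}
S(\lambda)\le f^{\leftarrow}\big(2(\lambda+c_3+1)\big).
\end{equation}
Now (1) follows from \eqref{tonelli} and Theorem \ref{main}. For the same vector, Lemma \ref{verif}(b) provides a control with $\E X_T^2\le e^{-\lambda T}x^2$. If $f$ is unbounded, $\lambda$ can be taken arbitrarily large. This proves (2).

\underline{Necessity for symmetric cones.}
Put $c_4=c_3+\max_i|q_{ii}|$. If $S(\lambda)<\infty$, take the symmetric minimizer in Lemma \ref{ARE}. Each $p_i$ is positive, since otherwise $H^0_s(P)\ge0$. The left inequality in \eqref{sandwich} gives $2\varphi_s(p_i)\ge\lambda-c_4$. Therefore
\begin{equation}\label{Slow}
\max\{1,S(\lambda)\}\ge f^{\leftarrow}\big((\lambda-c_4)/2\big).
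\end{equation}
The converse of (1) follows from \eqref{tonelli} and Theorem \ref{main}.

Suppose next that $\varphi_{i,+}=\varphi_{i,-}$ is bounded for some $i$, and let $c_5=c_4+2\sup\varphi_{i,+}$. Put $P_{i,\pm}(t)=ke^{-c_5t}$ and let all other components be zero. Then $\dot P\le H^0(P)$. Starting from regime $i$, Lemma \ref{verif}(a) gives
\[
ke^{-c_5T}x^2\le\E\int_0^T\|u_t\|^2\dd t+k\,\E X_T^2.
\]
Dividing by $k$ and letting $k\to\infty$, we get $\E X_T^2\ge e^{-c_5T}x^2$ for every $u\in\cU$.
\eof

In the examples below, $\cZ=(0,1)$, $\nu$ is Lebesgue measure, and $\beta\ge0$ is a bounded Borel function on $\cZ$. We write
\begin{equation}\label{phi}
\varphi(p):=\int_0^1\frac{\beta(z)^2}{z^2+1/p}\dd z.
\end{equation}

\begin{example}\label{ex}
Take one regime, no constraint, and
\[
\mathrm dX_t=\int_0^1\beta(z)u_t(z)\dd z\dd t+\int_0^1zu_t(z)\tilde N(\dd t,\dd z).
\]
Every nonzero control value creates noise, and $\varphi_s=\varphi$. Choose
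\begin{equation}\label{beta}
\beta(z)^2=z\big(\log(e/z)\big)^{\gamma-1},\qquad\gamma>0.
\end{equation}
Splitting \eqref{phi} at $z=p^{-1/2}$ gives $\varphi(p)\asymp(\log p)^\gamma$ for large $p$. So the system is approximately null controllable for every $\gamma$, and it is null controllable exactly when $\gamma>1$. In particular, $\beta(z)=\sqrt z$ separates the two notions.

For $\gamma>1$, \eqref{Sup} and \eqref{Slow} give $\sigma(\lambda)\asymp\lambda^{1/\gamma}$ for $\lambda\ge1$. Then \eqref{twosided} yields
\[
\log K(T)\asymp T^{-1/(\gamma-1)}\qquad\text{as }T\downarrow0.
\]
At $\gamma=2$, this scalar equation has the order of control cost familiar from the heat equation. We note also that $p\varphi(p)$ is a branching mechanism, with L\'evy density $y\mapsto\int_0^1\beta(z)^2z^{-6}e^{-y/z^2}\dd z$. In this example our test is thus Grey's condition \cite{Gr} for extinction in finite time.
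\end{example}

For one-sided cones, the cheapest way to reach zero may be to jump across it. Consider two regimes with $q_{12}=q_{21}=q\ge0$, signs $\kappa_1=1$ and $\kappa_2=-1$, and controls $(v_t(z),w_t(z))\in\Pi_2=\R_+^2$. Let
\begin{equation}\label{two}
\begin{split}
\mathrm dX_t=\kappa_{\alpha_{t-}}\int_0^1\Big[&\beta(z)\big(w_t(z)-v_t(z)\big)\dd z\dd t+zv_t(z)\tilde N_1(\dd t,\dd z)\\
&-zw_t(z)\tilde N_2(\dd t,\dd z)+w_t(z)N_3(\dd t,\dd z)\Big].
\end{split}
\end{equation}
After compensating $N_3$, this has the form \eqref{state}. In regime $1$, the control $v$ reduces a positive state without changing its sign. The control $w$ reduces a negative state in size, but it may throw the state far to the positive side. Regime $2$ is the mirror image.

\begin{theorem}\label{switch}
Suppose that the function \eqref{phi} satisfies $\int_1^\infty\mathrm dp/(p\varphi(p))<\infty$. Fix $T>0$.
\begin{enumerate}[(1)]
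\item If $q=0$, then \eqref{two} is null controllable at time $T$.
\item If $q>0$, then \eqref{two} is approximately null controllable at time $T$. It is null controllable at time $T$ if and only if
\begin{equation}\label{iterated}
\int_1^\infty\frac{\mathrm dp}{p\,\varphi(\varphi(p))}<\infty.
\end{equation}
When \eqref{iterated} fails, $K(T,x,i)=\infty$ for every $x\ne0$ and $i\in\{1,2\}$.
\end{enumerate}
\end{theorem}

\pf
The function $\varphi$ is smooth, increasing and concave, and $\varphi(p)\le cp$. In particular $\varphi(\kappa p)\asymp\varphi(p)$ for each fixed $\kappa>0$. Also $\varphi(p)/\log p\to\infty$, because $\log p/(2\varphi(p))\le\int_{\sqrt p}^p\mathrm dy/(y\varphi(y))\to0$.

We use vectors with $P_{1,+}=P_{2,-}=p>0$ and $P_{1,-}=P_{2,+}=r>0$. By symmetry, $H^0_{2,-}=H^0_{1,+}$ and $H^0_{2,+}=H^0_{1,-}$.

At $(x,i)=(1,1)$, the terms of \eqref{H} containing $w$ are nonnegative. Those containing $v$ equal $(1+pz^2)v^2-2p\beta v$. Hence
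\begin{equation}\label{Hplus}
H^0_{1,+}=-p\varphi(p)+q(r-p).
\end{equation}
At $(x,i)=(-1,1)$, the terms containing $v$ are nonnegative. Those containing $w$ equal
\[
(1+rz^2)w^2-2r\beta w+\big[r((1-w)^+)^2+p((w-1)^+)^2-r\big].
\]
For $w\ge0$, the bracket lies between $\frac12pw^2-p-r$ and $pw^2$. Minimizing and integrating, we obtain
\begin{equation}\label{Hminus}
-r\varphi\Big(\frac r{1+p/2}\Big)-p-r\le H^0_{1,-}-q(p-r)\le-r\varphi\Big(\frac r{1+p}\Big).
\end{equation}

\underline{When $q=0$.}
Take $p=\varphi^{\leftarrow}(\lambda+1)$ and $r=p(1+p)$. By \eqref{Hplus} and \eqref{Hminus}, this vector is feasible in Lemma \ref{ARE}. So $S(\lambda)\le2\varphi^{\leftarrow}(\lambda+1)^2$, and \eqref{tonelli} gives \eqref{test}.

\underline{When $q>0$: upper bounds.}
Take $p\ge1$ so large that $r:=p\varphi(p)/(2q)\ge p$. Then
\[
H^0_{1,+}\le-\tfrac12p\varphi(p),\qquad H^0_{1,-}\le-r\varphi\Big(\frac{\varphi(p)}{4q}\Big).
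\]
Thus $H^0(P)\le-c_6\varphi(\varphi(p))P$, with $c_6>0$ independent of $p$. Lemma \ref{verif}(b) provides a control with
\[
\E X_T^2\le\frac{\varphi(p)}{2q}\exp\big(-c_6T\varphi(\varphi(p))\big)x^2.
\]
The right side tends to $0$ as $p\to\infty$, since $\varphi(y)/\log y\to\infty$. This proves approximate null controllability.

Moreover, Lemma \ref{ARE} gives $S(\lambda)\le r\le cp^2$ whenever $p$ is large and $c_6\varphi(\varphi(p))\ge\lambda+1$. By \eqref{tonelli} with $f=\varphi\circ\varphi$, condition \eqref{iterated} implies \eqref{test}.

\underline{When $q>0$ and \eqref{iterated} fails.}
Put $\psi(p)=\varphi(2+2\varphi(p)/q)+2+q$, and define
\[
\dot p=-p\psi(p),\quad p(0)=k>0,\qquad r=p\Big(1+\frac{\varphi(p)}q\Big).
\]
By \eqref{Hplus}, $H^0_{1,+}=0\ge\dot p$. Since $p$ decreases, so does $r/p$, and hence $\dot r/r\le\dot p/p=-\psi(p)$. By \eqref{Hminus} and $p\le r$,
\[
H^0_{1,-}\ge-r\big(\varphi(2r/p)+2+q\big)=-r\psi(p)\ge\dot r.
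\]
Lemma \ref{verif}(a) now gives $K(T,x,i)\ge p(T)x^2$. For large $y$ we have $\psi(y)\le c\varphi(\varphi(y))$, so $\int_1^\infty\mathrm dy/(y\psi(y))=\infty$. As $\int_{p(T)}^k\mathrm dy/(y\psi(y))=T$, it follows that $p(T)\to\infty$ when $k\to\infty$.
\eof

For the choice \eqref{beta} with any $\gamma>1$, we have $\varphi(\varphi(p))\asymp(\log\log p)^\gamma$ for large $p$, and \eqref{iterated} fails. Each regime alone can then be steered to zero in any time, but with switching at any positive rate no nonzero state can. System \eqref{two} also shows that the converses in Theorem \ref{osgood} fail for general cones. Its function $\varphi_{1,-}$ is bounded, although the system is null controllable when $q=0$.

\begin{remark}\label{countable}
The necessity of \eqref{test} fails for countably many regimes, even without switching. In regime $j\ge1$, take unconstrained real controls $v,w$ and
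\[
\mathrm dX_t=(\epsilon_jv_t+w_t)\dd t+2^{-j/2}w_t\dd W_t,\qquad\epsilon_j^2=\exp(-2^j/j).
\]
Here $H^0(p)=-p\varphi_j(p)$ with $\varphi_j(p)=\epsilon_j^2p+p/(1+2^{-j}p)$. By Theorem \ref{riccati}, the minimal energy $K_j(T)$ is determined by $\int_{K_j(T)}^\infty\mathrm dp/(p\varphi_j(p))=T$. Splitting at $p=2^j\epsilon_j^{-2}$, we find for $y\ge1$ that
\[
\int_y^\infty\frac{\mathrm dp}{p\varphi_j(p)}\le\frac1y+\frac1j+\frac{1+j\log2}{2^j}.
\]
Hence $K_j(T)\le\max\{1,2/T\}$ for all large $j$, and $\sup_jK_j(T)<\infty$ for every $T>0$. On the other hand, Lemma \ref{ARE} and $\varphi_j(p)\le\epsilon_j^2p+2^j$ give $S(2^{j+1})\ge\epsilon_j^{-2}$. The interval $[2^{j+1},2^{j+2}]$ therefore contributes at least $1/(4j)$ to the integral in \eqref{test}, which diverges.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AJK} S. Ankirchner, M. Jeanblanc and T. Kruse, BSDEs with singular terminal condition and a control problem with constraints, \emph{SIAM J. Control Optim.} 52 (2014), 893--913.

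\bibitem{BQT} R. Buckdahn, M. Quincampoix and G. Tessitore, A characterization of approximately controllable linear stochastic differential equations, in \emph{Stochastic Partial Differential Equations and Applications VII}, Chapman \& Hall, 2006, 53--60.

\bibitem{CN} J.-M. Coron and H.-M. Nguyen, Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach, \emph{Arch. Ration. Mech. Anal.} 225 (2017), 993--1023.

\bibitem{CS} C. Czichowsky and M. Schweizer, Cone-constrained continuous-time Markowitz problems, \emph{Ann. Appl. Probab.} 23 (2013), 764--810.

\bibitem{FSX} G. Fu, X. Shi and Z. Q. Xu, A system of BSDEs with singular terminal values arising in optimal liquidation with regime switching, arXiv:2412.19058.

\bibitem{Go12} D. Goreac, A note on the controllability of jump diffusions with linear coefficients, \emph{IMA J. Math. Control Inform.} 29 (2012), 427--435.

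\bibitem{Go17} D. Goreac, Nonequivalence of controllability properties for piecewise linear Markov switch processes, \emph{ESAIM Proc. Surveys} 57 (2017), 37--47.

\bibitem{GM} D. Goreac and M. Martinez, Algebraic invariance conditions in the study of approximate (null-)controllability of Markov switch processes, arXiv:1507.00554.

\bibitem{GP} P. Graewe and A. Popier, Asymptotic approach for backward stochastic differential equation with singular terminal condition, arXiv:1906.05154.

\bibitem{Gr} D. R. Grey, Asymptotic behaviour of continuous time, continuous state-space branching processes, \emph{J. Appl. Probab.} 11 (1974), 669--677.

\bibitem{HZ} Y. Hu and X. Y. Zhou, Constrained stochastic LQ control with random coefficients, and application to portfolio selection, \emph{SIAM J. Control Optim.} 44 (2005), 444--466.

\bibitem{KP} T. Kruse and A. Popier, Minimal supersolutions for BSDEs with singular terminal condition and application to optimal position targeting, \emph{Stochastic Process. Appl.} 126 (2016), 2554--2592.

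\bibitem{LR} G. Lebeau and L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, \emph{Comm. Partial Differential Equations} 20 (1995), 335--356.

\bibitem{LW} Q. L\"u and Y. Wang, A unified Kalman-type classification of controllability for linear stochastic systems, arXiv:2610.14975.

\bibitem{Pe} S. Peng, Backward stochastic differential equation and exact controllability of stochastic control systems, \emph{Progr. Natur. Sci.} 4 (1994), 274--284.

\bibitem{Pr} P. Protter, \emph{Stochastic Integration and Differential Equations}, 2nd ed., Springer, 2005.

\bibitem{SX} X. Shi and Z. Q. Xu, Constrained stochastic linear quadratic control under regime switching with controlled jump size, arXiv:2412.19100.

\bibitem{XXZ} S. Xiang, Y. Xiao and C. Zhang, Quantitative rapid stabilization for parabolic equations via the linear quadratic theory, arXiv:2606.09063.

\end{thebibliography}

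\end{document}
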